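# Sharp limits of tractability for unimodal ambiguous chance constraints that may be violated at the mode

Claude

*Autonomous unpublished manuscript*

**Abstract** A linear chance constraint with known mean, covariance and α-unimodality has a second-order cone (SOC) reformulation, provided that the constraint holds at the mode. Li, Jiang and Mathieu asked for a tractable reformulation without this proviso. We settle the question for nondegenerate moments, at least two uncertain parameters, and risk level $\epsilon<1/2$. If the mean is within an explicit distance of the mode, the proviso holds automatically. For every other ambiguity set, linear programs with several such constraints are strongly NP-hard. We also locate the limit of approximation: each ambiguity set has a critical risk level $\rho\le2\epsilon$ such that every larger level is achieved by one linear program, while achieving any level in $[\epsilon,\rho)$ is NP-hard. For $\alpha\ge1$ we compute the supremum of $\rho$ over the moments; it is about $5.41\%$ for $\alpha=1$ and $\epsilon=5\%$. In the hard regime, one binary variable per constraint is necessary and sufficient if $\alpha\geq 1$, and no mixed-integer convex formulation exists if $\alpha<1$.

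**Keywords** Ambiguity · Chance constraints · Unimodality · Hardness of approximation · Mixed-integer convex representability

**Mathematics Subject Classification** 90C15 · 90C26 · 90C60

## 1 Introduction

Consider a constraint $a(x)^\top\xi\le b(x)$, where $a(x)$ and $b(x)$ are affine in the decision $x$ and $\xi\in\mathbb R^T$ is random. When the distribution of $\xi$ is only known to lie in an ambiguity set $\mathcal D$, it is common to impose the ambiguous chance constraint (ACC)

$$W(a(x),b(x))\le\epsilon,\qquad\text{where}\quad W(a,b):=\sup_{\mathbb P\in\mathcal D}\mathbb P\{a^\top\xi>b\}.\tag{1}$$

If $\mathcal D$ prescribes two moments, then (1) is a single SOC constraint [5, 7]. Prescribing unimodality as well makes (1) less conservative, and the known reformulations remain convex. They assume, however, that the constraint holds when $\xi$ equals its mode. This paper determines what is lost without that assumption.

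### 1.1 Ambiguity set and the mode assumption

**Definition 1** (*α-Unimodality; see* [6, Theorem 3.5]) Let $\alpha>0$. A random vector is α-unimodal about 0 if it is distributed as $U^{1/\alpha}Z$, where $U$ is uniform on $(0,1)$ and independent of the random vector $Z$.

As in Li, Jiang and Mathieu [11], let $\mathcal D$ consist of the distributions that are α-unimodal about 0 and satisfy $\mathbb E[\xi]=\mu$ and $\mathbb E[\xi\xi^\top]=\Sigma$. The mean and covariance of $Z$ are then

$$\nu:=\tfrac{\alpha+1}{\alpha}\mu,\qquad \Lambda^2:=\tfrac{\alpha+2}{\alpha}\Sigma-\nu\nu^\top .$$

The following assumption is in force throughout.

**Assumption 1** $\Lambda\succ0$, $T\ge2$, and $0<\epsilon<1/2$.

We do not make the *mode assumption* $b(x)\ge0$, which is Assumption 2 of [11]. Define

$$\mathcal K_\epsilon:=\{(a,b):W(a,b)\le\epsilon\},\qquad R:=\|\Lambda^{-1}\nu\|,\qquad\kappa:=\sqrt{(1-\epsilon)/\epsilon}.$$

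The number $R$ measures the distance between the mean and the mode. We study the problem

$$(\mathrm P_\epsilon)\qquad\min\{c^\top x:\ x\in\mathcal X,\ \ (a_i(x),b_i(x))\in\mathcal K_\epsilon,\ i=1,\dots,M\}.$$

All variables are continuous. The input consists of the vector $c$, the polytope $\mathcal X$ and the affine maps $(a_i,b_i)$, all rational. The ambiguity set and the risk levels are fixed, so our lower bounds already apply with two uncertain parameters.

### 1.2 Relations to earlier work

Popescu [16] and Van Parys, Goulart and Kuhn [18] compute worst-case probabilities under unimodality by semidefinite programming. Under the mode assumption, Hanasusanto [8] gives a semidefinite reformulation of the ACC, and [11] gives an SOC reformulation. Removing the assumption is the first open problem in [11, Sect. 6]. The later extension to misspecified modes [12] retains it.

Hardness is known for ambiguous *joint* chance constraints [9], and approximation by a relaxed risk level is studied in [19] for covering problems. We know of no earlier hardness result for the individual constraints (1) with this ambiguity set.

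Several of our tools are borrowed. Proposition 1 uses the classical method of polynomial majorants, which has long been applied to unimodal moment problems [4]. Section 3 uses the midpoint lemma of Lubin, Vielma and Zadik [13] and a construction of Matsui [14], which follows Pardalos and Vavasis [15]. Linear programs whose variables must avoid an interval are studied by Brakensiek and Guruswami [3]. The reduction in Sect. 4 decodes short lists of labels, as is customary for promise constraint satisfaction [2].

Our results are the following.

1. If $R\le\kappa$, the ACC implies the mode assumption. If $R>\kappa$, then $\mathcal K_\epsilon$ is nonconvex and $(\mathrm P_\epsilon)$ is strongly NP-hard. Unless P = NP, the assumption can thus be dropped without losing tractability only when it is redundant.
2. Let $R>\kappa$. For $\alpha\ge1$, the ACC is a union of two explicit convex cones. Under the strong exponential time hypothesis (SETH), the base of the resulting $2^M$ enumeration is optimal. For $\alpha<1$, there is no mixed-integer convex formulation, and with rational parameters a single ACC is already NP-hard.
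3. The threshold between polynomially achievable and NP-hard risk levels is the supremum $\rho$ of $W$ on $\operatorname{conv}\mathcal K_\epsilon$. Its worst case over the moments lies in $[\epsilon/(1-\epsilon),2\epsilon]$. We determine this worst case for every $\alpha\ge1$ and show that it tends to $2\epsilon$ as $\alpha\downarrow0$.

Section 2 describes $\mathcal K_\epsilon$. Sections 3 and 4 treat exact and approximate solution, respectively, and Sect. 5 lists remaining questions.

## 2 Representation without the mode assumption

For $(m,s,b)\in\mathbb R\times\mathbb R_+\times\mathbb R$, let

$$w(m,s,b):=\sup_\zeta\ \mathbb P\{U^{1/\alpha}(m+s\zeta)>b\},$$

where $\zeta$ is independent of $U$ and has mean 0 and variance 1. The projection result [11, Proposition 1] holds for either sign of $b$ and states that

$$W(a,b)=w(\nu^\top a,\|\Lambda a\|,b).\tag{2}$$

By Cantelli's inequality and its sharpness,

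$$w(m,s,0)=\frac{s^2}{s^2+m^2}\ \text{ if } m<0,\qquad w(m,s,0)=1\ \text{ if } m\ge0,\ (m,s)\ne0.\tag{3}$$

**Lemma 1** *The function $w$ is invariant under positive scaling, nonincreasing in $b$, and nondecreasing in $s$. It satisfies $w(p+p')\le w(p)+w(p')$. It is lower semicontinuous, and it is continuous away from the origin.*

*Proof* The first two properties are clear. Subadditivity is the union bound. For each $\zeta$ the probability is lower semicontinuous by Fatou's lemma, and hence so is the supremum.

Let $s'<s$. Given $\zeta$, let $\zeta'$ equal $(s'/s)\zeta$ with probability $1-\theta$ and $\pm L$ with probability $\theta/2$ each, where $L$ makes the variance 1. This shows $w(m,s,b)\ge(1-\theta)w(m,s',b)$ for all $\theta\in(0,1)$.

The functions $z\mapsto\mathbb P\{U^{1/\alpha}z>\pm1\}$ are Lipschitz. Thus $w(\cdot,\cdot,\pm1)$ is Lipschitz, and scaling gives continuity where $b\ne0$. At a nonzero point with $b=0$ and $m\ge0$, we have $w=1$, so upper semicontinuity is trivial. If $b=0$ and $m<0$, splitting on the event $U^{1/\alpha}<\delta$ gives

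$$w(m',s',b')\le\delta^\alpha+w(m'+|b'|/\delta,s',0).$$

Let $(m',s',b')\to(m,s,0)$, use (3), and then let $\delta\downarrow0$. □

**Proposition 1** *Let $b<0$ and $d:=b-m$. If $d\le0$, then $w(m,s,b)=1$. If $d>0$, then*

$$w(m,s,b)=\frac{s^2+d^2(b/z_0)^\alpha}{s^2+d^2},\qquad z_0:=m-\frac{s^2}{d}.\tag{4}$$

*Proof* The function $g(z):=\mathbb P\{U^{1/\alpha}z>b\}$ equals $(b/z)^\alpha$ for $z\le b$ and 1 for $z\ge b$. If $d\le0$, then $w(m,s,b)\ge w(m,0,b)=g(m)=1$.

Let $d>0$, so that $z_0<b$. The distribution with mass $s^2/(s^2+d^2)$ at $b$ and the remaining mass at $z_0$ has mean $m$ and variance $s^2$. Under it, $\mathbb E[g(Z)]$ equals the right-hand side of (4).

Let $Q$ be the quadratic with $Q(z_0)=g(z_0)$, $Q'(z_0)=g'(z_0)$ and $Q(b)=1$. On $(-\infty,b)$, the derivatives $g',g'',g'''$ are positive. For $z\le b$, the Hermite remainder formula gives, for some $\tilde z<b$,

$$g(z)-Q(z)=\tfrac16g'''(\tilde z)(z-z_0)^2(z-b)\le0.$$

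The leading coefficient of $Q$ is a second divided difference of $g$ and is therefore positive. As $Q'(z_0)>0$, we also have $Q\ge1=g$ on $[b,\infty)$. Hence $\mathbb E[g(Z)]\le\mathbb E[Q(Z)]$. The latter depends only on the first two moments of $Z$, and equality holds for the two-point distribution. □

Let $\mathcal C_\epsilon:=\{p:w(p)\le\epsilon\}$. Superscripts $+$ and $-$ on $\mathcal C_\epsilon$ or $\mathcal K_\epsilon$ denote the parts with $b\ge0$ and $b\le0$. Put

$$t_1:=(1-\epsilon)^{1/\alpha},\qquad h(t):=\sqrt{\frac{1-\epsilon-t^\alpha}{\epsilon}},\qquad\varphi(y):=\frac{(1-y)\,y^{1/\alpha}}{1-y^{1/\alpha}}.$$

Part 1 of the next theorem is due to [11].

**Theorem 1** *The following hold for every $\epsilon\in(0,1)$.*

1. *$\mathcal C^+_\epsilon$ is the convex cone defined by*
$$L_t(m,s,b):=b-t\,(m+h(t)s)\ge0,\qquad\forall t\in[0,t_1].\tag{5}$$
2. *$\mathcal C^-_\epsilon$ consists of the origin and the points with $b\le0$ that satisfy*
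$$d:=b-m>0,\qquad y:=\epsilon-(1-\epsilon)\frac{s^2}{d^2}\ge0,\qquad G:=(1-\epsilon)b+d\,\varphi(y)\ge0.\tag{6}$$
3. *If $\alpha\ge1$, then $\mathcal C_\epsilon^\pm$ and $\mathcal K_\epsilon^\pm$ are convex.*

*Proof* For $s>0$, part 1 is [11, Theorem 1] in dimension one with $t=1/\tau$. For $s=0$, both descriptions reduce to $b\ge\max\{0,t_1m\}$.

Part 2 follows from (3) when $b=0$. When $b<0$, Proposition 1 forces $d>0$, and we scale so that $d=1$. Then $1+s^2=(1-y)/(1-\epsilon)$, and (4) is at most $\epsilon$ exactly when

$$\left(\frac{|b|}{|b|+1+s^2}\right)^\alpha\le y.$$

Solving for $|b|$ gives (6).

For part 3, put $\gamma=1/\alpha$ and $y_\theta=1-\theta+\theta y$. For $0<y<1$,

$$\frac1{\varphi(y)}=\int_0^1\gamma\,y_\theta^{-\gamma-1}\,d\theta,\qquad\varphi(y)+1-y=\left(\int_0^1\gamma\,y_\theta^{\gamma-1}\,d\theta\right)^{-1}.$$

The first identity shows that $\varphi$ is increasing for every $\alpha$. If $\gamma\le1$, the second expresses $\varphi(y)+1-y$ as a harmonic mean of the positive concave functions $y_\theta^{1-\gamma}/\gamma$. So $\varphi$ is concave, and hence so is $s\mapsto\varphi(\epsilon-(1-\epsilon)s^2)$. The section $d=1$ of $\mathcal C^-_\epsilon$ is therefore convex, and so is the cone that it generates. Convexity of $\mathcal K^\pm_\epsilon$ follows from (2), the triangle inequality, and monotonicity in $s$. □

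**Remark 1** For $\alpha=1$ we have $\varphi(y)=y$. Then $\mathcal K_\epsilon^-$ is given by $b\le0$ and one SOC constraint,

$$\left\|\begin{bmatrix}2\sqrt{1-\epsilon}\,\Lambda a\\(1-\epsilon)\,\nu^\top a\end{bmatrix}\right\|\le2b-(1+\epsilon)\,\nu^\top a.$$

**Remark 2** At a point of $\mathcal C_\epsilon$, a small increase of $b$ makes (5) uniformly strict if $b\ge0$, and makes (6) strict if $b<0$. Consequently, the points with $s>0$ are dense in $\mathcal C_\epsilon$, and the rational points are dense in $\mathcal K_\epsilon$.

**Theorem 2** *If $R\le\kappa$, then $\mathcal K_\epsilon=\mathcal K^+_\epsilon$, which is convex. If $R>\kappa$, then $\mathcal K_\epsilon$ is not convex.*

*Proof* Suppose that $(a,b)\in\mathcal K_\epsilon$ and $b<0$, and put $m=\nu^\top a$ and $s=\|\Lambda a\|$. Then $y>0$ in (6), so $\kappa s<d<-m\le Rs$. Thus $R>\kappa$, which together with (5) proves the first claim.

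Now let $R>\kappa$, and consider the sublinear function $f(a):=\nu^\top a+\kappa\|\Lambda a\|$. By (3), $(a,0)\in\mathcal K_\epsilon$ exactly when $f(a)\le0$. For $a_1:=-\Lambda^{-2}\nu$, we have $f(a_1)<0<f(-a_1)$. As $\mathbb R^T\setminus\{0\}$ is connected, some $a_0\ne0$ has $f(a_0)=0$. As $W(a_1,0)<\epsilon$, continuity gives $\beta>0$ with $(a_1,-\beta)\in\mathcal K_\epsilon$.

Put $a_\theta:=a_0-2\theta a_1$. We claim that $(a_\theta,\theta\beta)\in\mathcal K_\epsilon$ for small $\theta>0$. By (5), we need

$$t\,\big[f(a_\theta)-(\kappa-h(t))\|\Lambda a_\theta\|\big]\le\theta\beta,\qquad\forall t\in[0,t_1].$$

Since $f(a_\theta)\le2\theta f(-a_1)$ and $h\le\kappa$, this holds for $t\le\beta/(2f(-a_1))$. For the remaining $t$, the difference $\kappa-h(t)$ is bounded away from zero, so the bracket is negative when $\theta$ is small.

The sum of $(a_\theta,\theta\beta)$ and $\theta(a_1,-\beta)$ is $(a_0-\theta a_1,0)$. It lies outside the cone $\mathcal K_\epsilon$, because $f(a_0-\theta a_1)\ge f(a_0)-\theta f(a_1)>0$. □

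**Remark 3** Let $\Delta^2:=\mu^\top(\Sigma-\mu\mu^\top)^{-1}\mu$ be the squared Mahalanobis distance between mean and mode. The Sherman–Morrison formula gives $R^2=(\alpha+1)^2\Delta^2/(\alpha(\alpha+2)-\Delta^2)$. Hence

$$R\le\kappa\iff\Delta^2\le\frac{(1-\epsilon)\,\alpha(\alpha+2)}{1+\epsilon\,\alpha(\alpha+2)}.$$

For $\alpha=1$ and $\epsilon=0.05$, the bound is about $2.478$, while Assumption 1 allows any $\Delta^2<3$. The case study in [11] has $\Delta^2\le2$ for these parameters, so the mode assumption costs nothing there.

## 3 Lower bounds for exact formulations

A *mixed-integer convex formulation* of a set expresses it as a projection of the points of a closed convex set at which $k$ specified coordinates are integers. The midpoint lemma [13] states that $k\ge\log_2J$ whenever the set contains $J$ points whose pairwise midpoints all lie outside it. SETH [10] asserts that for each $\delta>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O((2-\delta)^n)$.

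For $\alpha\ge1$, Theorem 1 splits $(\mathrm P_\epsilon)$ into $2^M$ convex programs. It also gives a formulation with one binary variable $z$ per ACC. Indeed, $p\in\mathcal K_\epsilon$ exactly when $p=p^++p^-$ with $p^\pm\in\mathcal K^\pm_\epsilon$, $\|p^+\|^2\le z\sigma$ and $\|p^-\|^2\le(1-z)\sigma$ for some $\sigma\ge0$. Neither count can be improved.

**Proposition 2** *Let $R>\kappa$. Every mixed-integer convex formulation of the product $(\mathcal K_\epsilon)^M$ has at least $M$ integer variables. Under SETH, for no $\delta>0$ can feasibility of $(\mathrm P_\epsilon)$ be decided in time $(2-\delta)^M$ times a polynomial in the input size.*

*Proof* As $\mathcal K_\epsilon$ is closed and nonconvex, some nondegenerate segment $[p_0,p_1]$ meets it exactly in its endpoints. The midpoint lemma applied to $\{p_0,p_1\}^M$ proves the first claim.

Fix $k\ge3$. By Remark 2, we can move $p_0,p_1$ to rational points of $\mathcal K_\epsilon$ such that $(1-\lambda)p_0+\lambda p_1\notin\mathcal K_\epsilon$ for all $\lambda\in[1/k,1-1/k]$. Given a $k$-CNF formula on $M$ variables, take $x\in[0,1]^M$ and give the literals the values $x_i$ and $1-x_i$. Require that the literals of each clause sum to at least 1, and impose the ACCs $(1-x_i)p_0+x_ip_1\in\mathcal K_\epsilon$.

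A satisfying assignment is feasible. Conversely, at a feasible $x$ each clause has a literal of value at least $1/k$, and hence more than $1-1/k$. Rounding $x$ then satisfies the formula. □

For $\alpha<1$, integer variables do not help.

**Theorem 3** *Let $R>\kappa$ and $\alpha<1$. Then $\mathcal K_\epsilon$ has no mixed-integer convex formulation. If $\alpha,\epsilon,\mu,\Sigma$ are rational, then feasibility of $(\mathrm P_\epsilon)$ is NP-hard for $M=1$.*

*Proof* First, we find a boundary point with curvature of the wrong sign. Choose a unit vector $u$ orthogonal to $\Lambda^{-1}\nu$. For $z\in\mathbb R^2$, put

$$A(z):=\Lambda^{-1}\big(-z_1\Lambda^{-1}\nu/R+z_2u\big),\quad\text{so that}\quad\nu^\top A(z)=-Rz_1,\quad\|\Lambda A(z)\|=\|z\|.\tag{7}$$

On the plane $(a,b)=(A(z),1-Rz_1)$ we have $d=1$, and the function $G$ in (6) becomes

$$G(z)=(1-\epsilon)(1-Rz_1)+\varphi\big(\epsilon-(1-\epsilon)\|z\|^2\big).$$

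For small $y>0$, define $z$ by

$$Rz_1=1+\frac{\varphi(y)}{1-\epsilon},\qquad z_2=\sqrt{\frac{\epsilon-y}{1-\epsilon}-z_1^2}.$$

This is possible because $z_2^2\to\kappa^{-2}-R^{-2}>0$ as $y\downarrow0$. At this point, $G=0$ and $b<0$.

With $\gamma=1/\alpha>1$, we have $\varphi'(y)\sim\gamma y^{\gamma-1}\to0$ and $\varphi''(y)/\varphi'(y)\sim(\gamma-1)/y\to\infty$. Therefore $\nabla G(z)\to(-(1-\epsilon)R,0)$, and a unit vector $e\perp\nabla G(z)$ satisfies $(z^\top e)^2\to\kappa^{-2}-R^{-2}$. For small $y$, it follows that

$$e^\top\nabla^2G(z)\,e=4(1-\epsilon)^2\varphi''(y)(z^\top e)^2-2(1-\epsilon)\varphi'(y)>0.$$

Fix such a rational $y$, and let $q_0\in\mathbb R^{T+1}$ be the corresponding point. Near $q_0$, the function $G$ is smooth in $(a,b)$ and $\mathcal K_\epsilon=\{G\ge0\}$. Suitable multiples of $e$ and $\nabla G(z)$ yield directions $q_1,q_2\in\mathbb R^{T+1}$ with

$$G(q_0+Xq_1+Yq_2)=X^2-Y+O(|X|^3+|XY|+Y^2).\tag{8}$$

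By the implicit function theorem, this section of $\mathcal K_\epsilon$ is locally $\{Y\le\psi(X)\}$ with $\psi''(0)=2$. A short arc of the graph of $\psi$ is an infinite subset of $\mathcal K_\epsilon$ whose pairwise midpoints lie outside $\mathcal K_\epsilon$. The midpoint lemma proves the first claim.

Second, we encode 3-SAT in the sign of $X^2-Y+1/2$, following [14]. Given a formula on $n$ variables, define $\mathcal X$ by $x\in[0,1]^n$, the clause inequalities used above, and additional variables $x_{ij}$ with

$$x_{ii}=x_i,\qquad\max\{0,x_i+x_j-1\}\le x_{ij}\le1\quad(i\ne j).$$

Let $X=\sum_i9^ix_i$ and $Y=\sum_{i,j}9^{i+j}x_{ij}$. Both lie in $[0,B]$, where $B:=81^{n+1}$. A satisfying assignment gives a point of $\mathcal X$ with $Y=X^2$.

At any point of $\mathcal X$, put $\delta_i=\min\{x_i,1-x_i\}$. Then $x_{ii}-x_i^2\ge\delta_i/2$, and for $j\neq i$,

$$x_{ij}-x_ix_j\ge-\min\{x_ix_j,(1-x_i)(1-x_j)\}\ge-\min\{\delta_i,\delta_j\}.$$

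Hence

$$Y-X^2\ge\sum_i\delta_i\Big(\tfrac12\,81^i-2\cdot9^i\sum_{j<i}9^j\Big)\ge\tfrac14\sum_i81^i\delta_i.$$

If all $\delta_i<1/3$, rounding satisfies the formula. So for an unsatisfiable formula, $Y-X^2\ge1$ throughout $\mathcal X$.

Finally, let $\lambda=1/(C_0B^3)$, where $C_0$ is a large integer independent of the formula. With rational parameters, $u$ and $q_0,q_1,q_2$ can be chosen to have algebraic entries. Rational approximations $\hat q_j$ with error at most $\lambda^3$ can then be computed in polynomial time. Impose the single ACC

$$\hat q_0+\lambda X\hat q_1+\lambda^2(Y-\tfrac12)\hat q_2\in\mathcal K_\epsilon.$$

This point is within $O(\lambda B)$ of $q_0$. By (8), the value of $G$ there is $\lambda^2(X^2-Y+\frac12)+O(\lambda^3B^3)$. For large $C_0$, the error term is smaller than $\lambda^2/4$. Thus the instance is feasible exactly when the formula is satisfiable. □

## 4 The approximation threshold

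For $\eta\ge\epsilon$, we say that an algorithm *achieves risk level $\eta$* if, whenever $(\mathrm P_\epsilon)$ is feasible, it returns a feasible point of $(\mathrm P_\eta)$ whose cost is at most the optimal value of $(\mathrm P_\epsilon)$. Define

$$\rho:=\sup\{W(p):p\in\operatorname{conv}\mathcal K_\epsilon\}.$$

By Theorem 2, $\rho>\epsilon$ exactly when $R>\kappa$.

We use the hardness of Label Cover [1, 17]. An instance consists of a bipartite graph and a map $\pi_{uv}:[N]\to[N]$ for each edge $(u,v)$, with $u$ on the left. A labeling $l$ of the vertices satisfies this edge if $\pi_{uv}(l(u))=l(v)$. For every $\theta>0$, there is an $N$ for which it is NP-hard to distinguish instances in which all edges can be satisfied from those in which every labeling satisfies less than a fraction $\theta$ of the edges.

**Theorem 4**

1. *If $\rho<\eta<1$, there is a rational polyhedral cone $\mathcal P$ with $\mathcal K_\epsilon\subseteq\mathcal P\subseteq\mathcal K_\eta$. Hence one linear program of polynomial size achieves risk level $\eta$.*
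2. *If $\epsilon\le\eta<\rho$, it is strongly NP-hard to distinguish instances in which $(\mathrm P_\epsilon)$ is feasible from those in which $(\mathrm P_\eta)$ is infeasible.*

*Proof* For part 1, we first show that $\ell(a,b):=b-2^{-1/\alpha}\nu^\top a$ is positive on $\mathcal K_\epsilon\setminus\{0\}$. Let $(a,b)\ne0$ satisfy $\ell(a,b)\le0$, and put $m=\nu^\top a$. If $m\ne0$, then $W(a,b)\ge w(m,0,2^{-1/\alpha}m)=1/2>\epsilon$. If $m=0$, then $W(a,b)=1$ by (3) and Proposition 1.

It follows that $\mathcal B:=\operatorname{conv}(\mathcal K_\epsilon\cap\{\ell=1\})$ is compact, and that $\operatorname{conv}\mathcal K_\epsilon$, the cone generated by $\mathcal B$, is closed. By Lemma 1, the set $\mathcal F$ of unit vectors $p$ with $W(p)\ge\eta$ is compact. It is disjoint from this cone.

For each $p\in\mathcal F$, choose a linear function that is nonnegative on the cone and negative at $p$. Adding a small multiple of $\ell$ makes it positive on $\mathcal B$, after which it can be perturbed to have rational coefficients. By compactness, finitely many of the resulting inequalities exclude all of $\mathcal F$. They define $\mathcal P$, which does not depend on the input. Replacing $\mathcal K_\epsilon$ by $\mathcal P$ in $(\mathrm P_\epsilon)$ gives the linear program.

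For part 2, Remark 2 and lower semicontinuity provide rational points $p_1,\dots,p_r\in\mathcal K_\epsilon$, a probability vector $\lambda\in\mathbb R^r$, and $\theta>0$ such that

$$W\Big(\sum_j\lambda'_jp_j\Big)>\eta\qquad\text{whenever }\|\lambda'-\lambda\|_\infty\le\theta.\tag{9}$$

Take a Label Cover instance for this $\theta$. Introduce a probability vector $x_v\in\mathbb R^N$ for each vertex $v$, and impose

$$x_{v,j}=\sum_{i:\,\pi_{uv}(i)=j}x_{u,i}\qquad\text{for all edges }(u,v)\text{ and }j\in[N],\tag{10a}$$

$$\sum_{i=1}^Nx_{v,i}\,p_{\chi(i)}\in\mathcal K_\epsilon\qquad\text{for all vertices }v\text{ and maps }\chi:[N]\to[r].\tag{10b}$$

Since $r$ and $N$ are constants, this instance has polynomial size, and its coefficients come from a fixed finite set. If a labeling satisfies every edge, the corresponding unit vectors satisfy (10a)–(10b).

Conversely, suppose that $x$ is feasible with $\mathcal K_\eta$ in place of $\mathcal K_\epsilon$. Call a label $i$ *heavy* at $v$ if $x_{v,i}\ge\theta$. We claim that every vertex has a heavy label. If $v$ has none, cut $[N]$ into $r$ consecutive, possibly empty, blocks. For $j<r$, end block $j$ as soon as the partial sums of $x_v$ reach $\lambda_1+\dots+\lambda_j$. Each overshoot lies in $[0,\theta)$, so the mass of each block $j$ is within $\theta$ of $\lambda_j$. The map $\chi$ that sends each label to its block then contradicts (9).

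Give each left vertex any heavy label, and each right vertex a uniformly random heavy label. By (10a), $\pi_{uv}$ maps heavy labels of $u$ to heavy labels of $v$, of which there are at most $1/\theta$. Each edge is therefore satisfied with probability at least $\theta$. So some labeling satisfies at least a fraction $\theta$ of the edges. □

### 4.1 The worst-case value of the threshold

Let $\rho^*(\alpha,\epsilon)$ be the supremum of $\rho$ over all $T,\mu,\Sigma$ that satisfy Assumption 1.

**Proposition 3** *We have $\rho^*=\sup\{w(p+p'):p,p'\in\mathcal C_\epsilon\}$. Moreover, for fixed $\alpha$ and $\epsilon$, $\rho\to\rho^*$ along every sequence of ambiguity sets with $R\to\infty$.*

*Proof* Denote the stated supremum by $S$. A point of $\operatorname{conv}\mathcal K_\epsilon$ is a finite sum of points $(a_i,b_i)\in\mathcal K_\epsilon$. Terms with $a_i=0$ have $b_i\ge0$, and dropping them does not decrease $W$. If no term remains, then $W=0$.

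Otherwise, put $p_i=(m_i,s_i,b_i)=(\nu^\top a_i,\|\Lambda a_i\|,b_i)$. By the triangle inequality and Lemma 1, the value of $W$ at the sum is at most $w(\sum_ip_i)$. After scaling, $\sum_ip_i$ lies in the convex hull of the points $p_i/s_i$, which is a polygon in the plane $s=1$. Decrease $b$ as far as possible within this polygon. This does not decrease $w$, and it ends at a convex combination of at most two of the points $p_i/s_i$. Hence $\rho\le S$.

Conversely, take $p=(m,s,b)$ and $p'=(m',s',b')$ in $\mathcal C_\epsilon$ with $s,s'>0$. For large $R$, put $z=(-m/R,\sqrt{s^2-m^2/R^2})$, and define $z'$ likewise. By (7), the points $(A(z),b)$ and $(A(z'),b')$ belong to $\mathcal K_\epsilon$. Thus

$$\rho\ge w(m+m',\|z+z'\|,b+b').$$

As $R\to\infty$, we have $\|z+z'\|\to s+s'$. Lower semicontinuity and Remark 2 now give $\liminf\rho\ge S$. □

Put $t_0:=\epsilon^{1/\alpha}<t_1$. For $t\in[t_0,t_1]$, define

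$$\Psi(t):=\max_{0\le y\le\epsilon}\left\{\frac{(1-t)\,\varphi(y)}{(1-\epsilon)\,t}+h(t)\sqrt{\frac{\epsilon-y}{1-\epsilon}}\right\}.$$

This function is continuous and strictly decreasing. Taking $y=\epsilon$ shows $\Psi(t_0)\ge1$, while $\Psi(t_1)=\frac{(1-t_1)t_0}{t_1(1-t_0)}<1$. So $\Psi(t)=1$ has a unique root $t_*\in[t_0,t_1)$.

**Theorem 5**

1. *For every $\alpha>0$,*
$$\frac{\epsilon}{1-\epsilon}\le\frac{\epsilon}{1-t_*^\alpha}\le\rho^*\le2\epsilon.$$
2. *If $\alpha\ge1$, then $\rho^*=\epsilon/(1-t_*^\alpha)$. For $\alpha=1$, $t_*$ is the smallest positive root of*
$$(1-\epsilon)\,t^2(1-\epsilon-t)=4\epsilon\,(t-\epsilon)(1-t).\tag{11}$$
3. *For fixed $\epsilon$, $\rho^*\to2\epsilon$ as $\alpha\downarrow0$.*

*Proof* The bound $\rho^*\le2\epsilon$ follows from Proposition 3 and subadditivity. The leftmost inequality holds because $t_*\ge t_0$. For the middle inequality, we show that the plane $L_{t_*}=0$ supports both parts of $\mathcal C_\epsilon$.

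At a point of $\mathcal C^-_\epsilon$ with $d=1$, we have

$$\frac{L_t}{t}=1+\frac{1-t}{t}\,b-h(t)s.$$

By (6), the minimum of this expression over such points is $1-\Psi(t)$. Together with (5), this shows that $L_{t_*}\ge0$ on all of $\mathcal C_\epsilon$, with equality at some $p^-\in\mathcal C^-_\epsilon$ with $d=1$. The point $p^-$ has $b<0$, since $b=0$ would give $L_{t_*}/t_*\ge1-h(t_*)/\kappa>0$.

The function $H(t):=t\,h(t)$ is concave on $[0,t_1]$, being the geometric mean of $t$ and the concave function $t(1-\epsilon-t^\alpha)/\epsilon$. For $t\in(0,t_1)$, let

$$p^+(t):=\big(-H'(t),\ 1,\ H(t)-tH'(t)\big).$$

Then $L_\tau(p^+(t))=H(t)+(\tau-t)H'(t)-H(\tau)\ge0$ for all $\tau\in[0,t_1]$. So $p^+(t)\in\mathcal C^+_\epsilon$ and $L_t(p^+(t))=0$.

Add to $p^+(t_*)$ the nonnegative multiple of $p^-$ that makes $b=0$. The sum has $s\ge1$ and $m=-h(t_*)s$. By (3), its value of $w$ is

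$$\eta:=\frac1{1+h(t_*)^2}=\frac{\epsilon}{1-t_*^\alpha}\in(\epsilon,1).$$

Proposition 3 now proves part 1.

Next, let $\alpha\ge1$ and $p,p'\in\mathcal C_\epsilon$. If both lie in $\mathcal C^+_\epsilon$ or both lie in $\mathcal C^-_\epsilon$, then $w(p+p')\le\epsilon$. Otherwise, the segment $[p,p']$ crosses the plane $b=0$ at a point $p''$. Since $L_{t_*}(p'')\ge0$, equation (3) gives $w(p'')\le\eta$. Thus $p''$ belongs to both $\mathcal C^+_\eta$ and $\mathcal C^-_\eta$, which are convex by Theorem 1. The segments $[p,p'']$ and $[p'',p']$ therefore lie in $\mathcal C_\eta$, and $w(p+p')\le\eta$. This proves $\rho^*=\eta$.

For $\alpha=1$, the substitution $y=\epsilon-(1-\epsilon)s^2$ gives

$$\Psi(t)=\max_{0\le s\le1/\kappa}\left\{\frac{1-t}{t}(\kappa^{-2}-s^2)+h(t)s\right\}\le1+\frac{(1-\epsilon)t^2(1-\epsilon-t)-4\epsilon(t-\epsilon)(1-t)}{4\epsilon(1-\epsilon)\,t(1-t)},$$

where the right-hand side is the maximum over all $s\ge0$. Equality holds at $t_*$, because the maximizer $p^-$ has $b<0$ and hence $s<1/\kappa$. So $t_*$ solves (11). The numerator is positive on $(0,\epsilon]$ by inspection, and on $(\epsilon,t_*)$ because $\Psi>1$ there. This proves part 2.

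Finally, the point $(-1,0,-t_0)$ lies in $\mathcal C_\epsilon$ and satisfies $L_{t_0}=0$. Adding its positive multiples to $p^+(t_0)$ produces the points

$$(-h_0-\delta,\ 1,\ -t_0\delta),\qquad\delta>0,\qquad h_0:=h(t_0)=\sqrt{(1-2\epsilon)/\epsilon}.$$

Fix $\delta$ and let $\alpha\downarrow0$. In (4), $d\to h_0+\delta$ and $z_0$ has a finite negative limit, so $(b/z_0)^\alpha=\epsilon(\delta/|z_0|)^\alpha\to\epsilon$. Therefore

$$\liminf_{\alpha\downarrow0}\rho^*\ge\frac{1+\epsilon(h_0+\delta)^2}{1+(h_0+\delta)^2}.$$

The right-hand side tends to $2\epsilon$ as $\delta\downarrow0$. □

**Remark 4** For $\alpha=1$ and $\epsilon=0.05$, equation (11) gives $t_*\approx0.07585$ and $\rho^*\approx0.05410$. Risk level $5.42\%$ is thus achievable in polynomial time for every fixed ambiguity set. Achieving $5.40\%$ is NP-hard for every fixed ambiguity set with sufficiently large $R$. For $\epsilon=0.1$, we obtain $\rho^*\approx0.1160$.

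**Remark 5** By [11, Proposition 11], replacing 1-unimodality by linear unimodality does not change $W$. All our results for $\alpha=1$ therefore hold for that ambiguity set as well.

## 5 Future research

Theorem 4 does not cover the boundary level $\eta=\rho$. For $\alpha<1$, Proposition 3 characterizes $\rho^*$, but we have not reduced it to a single equation as in Theorem 5. It would also be useful to know whether the hardness persists in structured models such as economic dispatch, where the maps $(a_i,b_i)$ are determined by a network.
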